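\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hubs in Power Weighted Nearest Neighbor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many data points can have the same point among their $k$ nearest neighbors in a power weighted shortest path metric. For the Euclidean metric, which is the power $p=1$, Stone's lemma gives $O(k)$. We prove that for every $1<p<\infty$, and for data on compact manifolds of dimension $d\geq 2$, the largest possible number is of order exactly $k^{2d+2-2/p}$.
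\end{abstract}

\section{Introduction}
Many clustering algorithms begin by joining each point of a data set $\X\subset\R^D$ to its $k$ nearest neighbors. Each vertex of this $k$-NN graph chooses $k$ neighbors, but the definition does not limit how often a vertex is chosen. A vertex that is chosen very often is called a {\em hub}. It gives a dense row in the symmetrized similarity matrix, and removing it changes many other rows. For the Euclidean metric in fixed dimension there are no large hubs: a lemma of Stone \cite{Stone1977} bounds every in-degree by a constant times $k$. Much of the distribution-free theory of nearest neighbor methods rests on this fact \cite{Devroye1996}.

Mckenzie and Damelin \cite{Mckenzie2019} proposed to build the $k$-NN graph from a {\em power weighted shortest path metric} ($p$-wspm, see \S\ref{sec:pwspm}). They showed that this graph is almost as cheap to compute as the Euclidean one, and that the $p$-wspm's interpolate between the Euclidean metric, at $p=1$, and the longest-leg path distance (LLPD), at $p=\infty$. In this article we ask what becomes of Stone's lemma in their graph. Writing $d\geq2$ for the intrinsic dimension of the data, our contributions are:

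\begin{enumerate}
\item We prove that for $1<p<\infty$ every in-degree is $O(k^{2d+2-2/p})$ (Theorem \ref{thm:upper}). The bound does not depend on the number of data points or on how they are spaced.

\item We construct data sets with an in-degree of this order (Theorem \ref{thm:lower}). For planar data and $p=2$, for example, the worst case is $\Theta(k^5)$. The exponent does not interpolate: it equals $1$ at $p=1$ and exceeds $2d$ for every finite $p>1$.

\item We show that if the ratio of the largest to the smallest distance in $\X$ is at most $k^2$, or any larger fixed power of $k$, then the worst case is of order $k^{d+1-d/p}$ up to a factor $\log k$ (Theorem \ref{thm:spread}).

\item We deduce the worst-case number of neighbor lists that change when one point is inserted or deleted (Corollary \ref{cor:online}). We also show that, for fixed $k$, hubs of the largest possible order occur in random samples with probability tending to one (Corollary \ref{cor:random}).
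\end{enumerate}

Notation and earlier work are collected in \S\ref{sec:def}, and \S\ref{sec:ends} treats $p=1$ and $p=\infty$. The upper bound is proved in \S\ref{sec:upper} and the lower bound in \S\ref{sec:lower}. These two sections can be read in either order. The remaining results are in \S\ref{sec:cons}.

\section{Definitions and Notation}
\label{sec:def}
We write $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,\ldots$ for the standard basis, and $\hat x=x/\|x\|$ for the {\em direction} of a vector $x\neq0$. Subspaces and lines always pass through the origin. The cardinality of $S$ is $|S|$, and $[N]=\{1,\ldots,N\}$. Throughout, $k\geq2$. Except in \S\ref{sec:ends} we fix $1<p<\infty$, and we put
$$
\theta:=1-1/p\in(0,1).
$$
The letter $C$ denotes a positive constant whose value may change from line to line. Unless stated otherwise, such constants, and those implied by $O$, $\Omega$ and $\Theta$, depend only on $p$ and on the set $\M$ defined next.

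\subsection{Data Model}
As in \cite{Mckenzie2019}, the data lie on a disjoint union $\M=\M_1\cup\ldots\cup\M_\ell$ of smooth, compact, embedded submanifolds of $\R^D$. We allow boundaries. Let $d$ be the largest of their dimensions, and assume $d\geq2$. Until \S\ref{sec:random}, the data set $\X$ is an arbitrary finite subset of $\M$. We use two standard consequences of smoothness and compactness, valid for all $o\in\M$:
\begin{itemize}
\item[(M1)] There is a $d$-dimensional subspace $T_o$ with $\mathrm{dist}(z-o,T_o)\leq C\|z-o\|^2$ for all $z\in\M$. Any $T_o$ containing the tangent space at $o$ will do.
\item[(M2)] For $0<\lambda\leq s$, the set $\{z\in\M:\|z-o\|\leq2s\}$ can be covered by $C(s/\lambda)^d$ sets of diameter less than $\lambda$.
\end{itemize}
Nearest neighbors are unaffected by rescaling. Taking $\M$ to be the unit ball of $\R^d$ therefore covers all finite subsets of $\R^d$, with constants depending only on $d$ and $p$.

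\subsection{Power Weighted Shortest Path Metrics}
\label{sec:pwspm}
A {\em leg} $u\to v$ has {\em cost} $\|u-v\|^p$, and the cost of a path is the sum of the costs of its legs. Let $\rho_\X(x,y)$ be the least cost of a path from $x$ to $y$ with all vertices in $\X$. A simple path of least cost is a {\em geodesic}. The $p$-wspm is
$$
d^{(p)}_\X(x,y)=\rho_\X(x,y)^{1/p}.
$$
Since $d^{(p)}_\X$ and $\rho_\X$ give the same nearest neighbors, we work with $\rho_\X$, and we drop the subscript when no confusion can arise. The LLPD $d^{(\infty)}_\X(x,y)$ is the least possible length of the longest leg of such a path.

\subsection{In-Degrees}
Let $\mathcal N^{(p)}_{k,\X}(x)$ consist of $k$ points of $\X$ closest to $x$ in $d^{(p)}_\X$. We follow \cite{Mckenzie2019} in counting $x$ as one of them.

\begin{definition}
The {\em in-degree} of $o\in\X$ is the number of points $x\neq o$ with $o\in\mathcal N^{(p)}_{k,\X}(x)$.
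\end{definition}

We always translate so that $o=0$. To deal with ties, define
$$
B(x)=\{z\in\X:\rho(x,z)<\rho(x,0)\},\qquad
\bar B_\X(x)=\{z\in\X:\rho(x,z)\leq\rho(x,0)\}.
$$
However ties are broken, the in-degree of $0$ is at most the cardinality of
$$
H:=\{x\in\X\setminus\{0\}:|B(x)|\leq k\}.
$$
For lower bounds, call $R_\X(x):=|\bar B_\X(x)|$ the {\em rank} at $x$, and let $R(\X)=\max_xR_\X(x)$. If $R(\X)\leq k\leq|\X|$, then $0$ has in-degree $|\X|-1$ however ties are broken. Thus our results for finite $p$ hold for every tie-breaking rule.

\subsection{Prior work}
The metrics $d^{(p)}_\X$, also called Fermat distances, have been used for semi-supervised learning in \cite{Bijral2011,Tan2026} and for clustering in \cite{Mckenzie2019,Little2022}. Their large sample limits are found in \cite{Hwang2016,Groisman2022}. The papers \cite{Chu2020,Little2022} study when the {\em Euclidean} $k$-NN graph contains all geodesics. We know of no study of the in-degrees of the $p$-wspm $k$-NN graph.

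For the Euclidean metric, the linear bound is due to Stone \cite{Stone1977}; see also \cite[Corollary 11.1]{Devroye1996}, and \cite{Miller1997} for a version with the kissing number as the constant. Euclidean hubs caused by high dimension are studied in \cite{Radovanovic2010}. Stone's argument has been extended to spaces of finite Nagata dimension \cite{Collins2020,Gyorfi2026}. Those results concern a fixed metric space. A $p$-wspm changes with the data, and it can have large doubling dimension even for planar data (see \cite{Chu2020}).

The best bound that we can extract from the literature comes from \cite[\S5]{Mckenzie2019}. It is shown there that, in the absence of ties, a geodesic from $x$ to a point of $\mathcal N^{(p)}_{k,\X}(x)$ uses only edges of the Euclidean $k$-NN graph. Such a geodesic has fewer than $k$ legs, so Stone's lemma bounds the in-degree by $(Ck)^k$.

The closest precedent for our methods is the work of Eppstein, Paterson and Yao \cite{Eppstein1997}. They prove that a component of diameter $t$ of the Euclidean nearest neighbor graph in the plane has $O(t^5)$ vertices, and that this is tight. The idea that a packing constraint on the directions of long edges leads to polynomial growth across many scales comes from their work. The constraint that matters here is the classical fact that $\R^d$ contains at most $2d$ nonzero vectors with pairwise non-positive inner products \cite{Rankin1955}. Our Lemma \ref{lem:linalg} is a stable variant of it.

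\section{The Cases $p=1$ and $p=\infty$}
\label{sec:ends}
For comparison we record the behavior at the two ends of the range of $p$. The first statement is Stone's lemma.

\begin{theorem}[\cite{Stone1977}]
For $p=1$ every in-degree is at most $C_Dk$, where $C_D$ depends only on $D$.
\end{theorem}
\begin{proof}
Here $\rho$ is the Euclidean distance. Cover $\R^D$ by $C_D$ cones of angular diameter less than $\pi/3$. If $x$ has the largest norm among the points of $H$ in a cone, then all of these points lie in $B(x)$.
\end{proof}

\begin{theorem}
For the LLPD, at most $k-1$ points $x\neq0$ have $0$ among their $k$ nearest neighbors under every tie-breaking rule.
\end{theorem}
\begin{proof}
For such an $x$, the closed ball with center $x$ and radius $d^{(\infty)}_\X(x,0)$ has at most $k$ points. The LLPD is an ultrametric, so this is also the ball of the same radius about $0$. The largest of these balls contains $0$ and every such $x$.
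\end{proof}

The qualification about ties is needed for the LLPD. In $\{0,1,3,9,\ldots,3^n\}\subset\R$, the origin is a nearest neighbor of every other point if ties are broken in its favor.

\section{An Upper Bound in the Multi-Manifold Setting}
\label{sec:upper}
We bound $|H|$ by sorting its points according to their norms. There are three steps:
\begin{itemize}
\item The number of points of $H$ at one scale is controlled by the dimension of the subspace that they occupy (\S\ref{sec:onescale}).
\item If $m$ nested long legs pass over a scale, then the data at that scale are close to a subspace of dimension $2d-m$ (\S\ref{sec:long}).
\item A range of scales in which the data are close to a line contains at most $2k$ points of $H$ (\S\ref{sec:line}).
\end{itemize}
In this section $\delta:=1/(20k)$. A {\em shell} is a set $S_s=\{z:s\leq\|z\|<2s\}$, where $s$ is an integer power of $2$.

\subsection{Points at a Single Scale}
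\label{sec:onescale}

\begin{lemma}
\label{lem:basic}
Let $x\in H$ and let $\gamma$ be a geodesic from $x$ to $0$. Then $\gamma$ has at most $k$ legs. If $u$ is a vertex of $\gamma$, then $\|u\|\leq k\|x\|$, and every $z\in\X$ with $\|z-u\|<k^{-\theta}\|u\|$ lies in $B(x)$.
\end{lemma}
\begin{proof}
All nonzero vertices of $\gamma$ lie in $B(x)$, which gives the first claim. H\"older's inequality, applied to the legs between $u$ and $0$, gives
$$
k^{-\theta}\|u\|\leq\rho(u,0)^{1/p}\leq\rho(x,0)^{1/p}\leq\|x\|.
$$
Hence $\|u\|\leq k\|x\|$. For $z$ as in the statement,
$$
\rho(x,z)\leq\rho(x,u)+\|u-z\|^p<\rho(x,u)+\rho(u,0)=\rho(x,0).
$$
\end{proof}

\begin{corollary}
\label{cor:shell}
Let $Z\subset H\cap S_s$.
\begin{enumerate}
\item We have $|Z|\leq Ck^{1+d\theta}$.
\item If the directions of the points of $Z$ lie within $\delta$ of a subspace $E$ of dimension $j\leq2d$, then $|Z|\leq Ck^{1+j\theta}$.
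\item If moreover $j\leq2$ and these directions also lie within $\tau$ of a line, then $|Z|\leq Ck^{1+\theta}(1+\tau k^\theta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\lambda=sk^{-\theta}$. By Lemma \ref{lem:basic} with $u=x$, a subset of $Z$ of diameter less than $\lambda$ has at most $k$ points. Part 1 now follows from (M2).

In parts 2 and 3, the points of $Z$ lie within $2s\delta\leq\lambda/10$ of $E$. It therefore suffices to cover the projection of $Z$ onto $E$ by sets of diameter $\lambda/2$. This projection lies in a $j$-dimensional ball of radius $2s$, which needs $O(k^{j\theta})$ such sets. In part 3 it lies in a rectangle with sides $4s$ and $4s\tau$, which needs $O(k^\theta(1+\tau k^\theta))$ of them.
\end{proof}

\subsection{Long Legs}
\label{sec:long}
Put $\beta=\min\{1,p-1\}$. The next lemma says that a geodesic leg can pass over the scale of a data point only if the two make an angle of nearly $\pi/2$ or more. It is false for $p=1$.

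\begin{lemma}
\label{lem:repel}
Let $u\to v$ be a leg of a geodesic ending at $0$. For every $z\in\X\setminus\{0\}$,
$$
\ip{\hat u}{\hat z}\leq C\left(\frac{\|v\|}{\|z\|}+\frac{\|z\|}{\|u\|}\right)^{\beta}.
$$
\end{lemma}
\begin{proof}
Rescale so that $\|u\|=1$, and let $s=\|z\|$. We may assume that the quantity in parentheses is at most $1/2$. The path $u\to z\to0$ costs at least $\rho(u,0)$, and $\rho(u,0)\geq\|u-v\|^p$. By Bernoulli's inequality and Taylor's theorem,
$$
1-p\|v\|\leq\|u-v\|^p\leq\|u-z\|^p+s^p\leq1-p\ip uz+Cs^2+s^p.
$$
Therefore $\ip u{\hat z}\leq\|v\|/s+Cs+s^{p-1}$.
\end{proof}

\begin{lemma}
\label{lem:linalg}
For each $d\geq1$ there are $C>0$ and $\kappa\in(0,1]$ with the following property. Let $0\leq m\leq2d-1$ and $\epsilon>0$. Suppose that $u_1,\ldots,u_m$ and the elements of a set $W$ are unit vectors within $\epsilon$ of a $d$-dimensional subspace $T$, and that
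$$
\ip{u_i}{u_j}\leq\epsilon\quad(i\neq j),\qquad\ip{u_i}{w}\leq\epsilon\quad(i\in[m],\ w\in W).
$$
Then $W$ lies within $C\epsilon^\kappa$ of a subspace of dimension at most $2d-m$.
\end{lemma}
\begin{proof}
We may assume that $\epsilon$ is small, since otherwise a large $C$ makes the claim trivial. Replacing each vector by its normalized projection onto $T$ moves it by at most $2\epsilon$, and the inequalities then hold with $5\epsilon$. So it suffices to treat vectors in $T=\R^d$. We do this by induction on $d$, assuming only $\|w\|\leq1$ for $w\in W$.

If $m\leq d$, we take the whole space. This covers $d=1$. If $m>d$, there is a relation $\sum\lambda_iu_i=0$, and we may arrange that $\lambda_1=1=\max_i|\lambda_i|$. Put
$$
y=\sum_{\lambda_i>0}\lambda_iu_i=\sum_{\lambda_j<0}|\lambda_j|u_j.
$$
Taking the inner product of the two expressions gives $\|y\|^2\leq m^2\epsilon$. For $w\in W$ it follows that $-m\sqrt\epsilon\leq\ip wy\leq\ip w{u_1}+m\epsilon$, and so
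\begin{equation}
\label{eq:flat}
|\ip w{u_1}|\leq2m\sqrt\epsilon.
\end{equation}

Let $\sigma_i=\ip{u_i}{u_1}$. At most one $i\geq2$ has $\sigma_i<-\sqrt3/2$, because two such vectors would have inner product greater than $1/2$. Relabel so that $\sigma_i\in[-\sqrt3/2,\epsilon]$ for $i\geq3$. Let $\pi$ be the projection onto $u_1^\perp$. For distinct $i,j\geq3$ and $w\in W$,
$$
\|\pi u_i\|\geq\tfrac12,\qquad
\ip{\pi u_i}{\pi u_j}=\ip{u_i}{u_j}-\sigma_i\sigma_j\leq2\epsilon,\qquad
\ip{\pi u_i}{\pi w}\leq\epsilon+2m\sqrt\epsilon.
$$
The directions of $\pi u_3,\ldots,\pi u_m$ and the set $\pi W$ thus satisfy the hypotheses in dimension $d-1$, with $m-2$ vectors and with $8m\sqrt\epsilon$ in place of $\epsilon$. Since $2(d-1)-(m-2)=2d-m$, the inductive hypothesis and \eqref{eq:flat} finish the proof, with $\kappa=2^{1-d}$.
\end{proof}

\subsection{Points Near a Line}
\label{sec:line}
For an interval $I=[s_-,s_+]$ with $s_->0$, let $H(I)=\{x\in H:\|x\|\in I\}$. We say that $y\in\X$ is {\em near $I$} if $\delta s_-\leq\|y\|\leq ks_+$.

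\begin{lemma}
\label{lem:line}
If the directions of all points near $I$ lie within $\delta$ of one line, then $|H(I)|\leq2k$.
\end{lemma}
\begin{proof}
Let $e$ be a unit vector spanning the line, and write $y^\perp$ for the component of $y$ orthogonal to $e$. No point of $H(I)$ is orthogonal to $e$. By symmetry it suffices to show that $Z=\{z\in H(I):\ip ze>0\}$ has at most $k$ points. Let $x\in Z$ maximize $\ip\cdot e$. We claim that $Z\subset B(x)$.

Suppose that $z\in Z\setminus B(x)$. A geodesic from $x$ to $0$ has a leg $u\to v$ with
\begin{equation}
\label{eq:between}
\ip ve<\ip ze\leq\ip ue.
\end{equation}
Let $y\in\{u,v\}$. By Lemma \ref{lem:basic}, $\|y\|\leq ks_+$. So either $y$ is near $I$ or $\|y\|<\delta\|z\|$, and in both cases $\|y^\perp\|\leq\delta\max\{\|y\|,\|z\|\}$. As $z\notin B(x)$, the same lemma gives $\|y\|\leq k\|y-z\|$, whence $\max\{\|y\|,\|z\|\}\leq(k+1)\|y-z\|$. Consequently $y\neq z$ and
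$$
\|(y-z)^\perp\|\leq2\delta(k+1)\|y-z\|\leq\tfrac15\|y-z\|.
$$
Together with \eqref{eq:between}, this shows that $u-z$ and $z-v$ both make an angle of less than $\pi/4$ with $e$. Their inner product is positive, so $\|u-z\|<\|u-v\|$. But then $\rho(x,z)<\rho(x,u)+\|u-v\|^p\leq\rho(x,0)$, a contradiction.
\end{proof}

\subsection{Summing over Scales}

\begin{theorem}
\label{thm:upper}
Let $1<p<\infty$. For every finite $\X\subset\M$ and every choice of the origin in $\X$ we have $|H|\leq Ck^{2d+2-2/p}$. In particular, every in-degree of the $p$-wspm $k$-NN graph is at most $Ck^{2d+2-2/p}$.
\end{theorem}
\begin{proof}
Let $\Lambda=k^{C_0}$, where $C_0$ is a large constant chosen below. The points of $H$ with norm greater than $1/\Lambda$ lie in $O(\log k)$ shells. By Corollary \ref{cor:shell} there are $O(k^{1+d\theta}\log k)=O(k^{2d})$ of them. We may assume that $H$ has other points as well.

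\medskip
{\em Windows.} We define a tree of closed intervals, called windows, with levels $0,\ldots,2d-1$. The window of level $0$ is $[\min_{x\in H}\|x\|,1/\Lambda]$. Given a window $I$ of level $m<2d-1$, choose a point of largest norm in $H(I)$, and a geodesic $\gamma_I$ from it to $0$. For each leg $u\to v$ of $\gamma_I$, the interval
$$
I\cap\big[\Lambda\|v\|,\ \|u\|/\Lambda\big]
$$
is a window of level $m+1$, provided that it contains the norm of a point of $H$. By Lemma \ref{lem:basic} there are at most $k^m$ windows of level $m$.

Let $I$ be a window of level $m$, obtained from the legs $u_1\to v_1,\ldots,u_m\to v_m$ in this order. If $y$ is near $I$, then for all $i\in[m]$,
$$
\|y\|\leq\frac k\Lambda,\qquad\frac{\|v_i\|}{\|y\|}\leq\frac{20k}\Lambda,\qquad\frac{\|y\|}{\|u_i\|}\leq\frac k\Lambda.
$$
By (M1) and Lemma \ref{lem:repel}, with $\eta=C(k/\Lambda)^\beta$,
\begin{equation}
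\label{eq:near}
\mathrm{dist}(\hat y,T_0)\leq\eta\quad\text{and}\quad\ip{\hat u_i}{\hat y}\leq\eta\quad\text{for all }i\in[m].
\end{equation}
Each $u_j$ is near the ancestor of $I$ at level $j-1$. Indeed, the upper bound on $\|u_j\|$ is given by Lemma \ref{lem:basic}, and the lower bound holds because the window of level $j$ is nonempty. Applying \eqref{eq:near} to that ancestor gives $\mathrm{dist}(\hat u_j,T_0)\leq\eta$ and $\ip{\hat u_i}{\hat u_j}\leq\eta$ for $i<j$. Hence Lemma \ref{lem:linalg} applies. Since $k\geq2$, we can fix $C_0$ so that its error $C\eta^\kappa$ is at most $\delta$. We conclude:
\begin{itemize}
\item[($*$)] The directions of the points near a window of level $m$ lie within $\delta$ of a subspace of dimension at most $2d-m$.
\end{itemize}

{\em Charging.} Let $I$ have level $m<2d-1$ and let $z\in H(I)$. Some leg $u\to v$ of $\gamma_I$ satisfies $\|v\|<\|z\|\leq\|u\|$. Either $\|z\|$ lies in the window of level $m+1$ given by this leg, or
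$$
\|v\|<\|z\|<\Lambda\|v\|\qquad\text{or}\qquad\|u\|/\Lambda<\|z\|\leq\|u\|.
$$
In these last two cases we charge $z$ to the pair $(I,u\to v)$. There are at most $k^{m+1}$ pairs at level $m$, and the points charged to one pair lie in $O(\log k)$ shells. Every point that remains to be counted is either charged or has its norm in a window of level $2d-1$.

\medskip
{\em Levels $m\leq2d-3$.} By ($*$) and part 2 of Corollary \ref{cor:shell}, the number of points charged at level $m$ is at most
$$
Ck^{m+1}k^{1+(2d-m)\theta}\log k=Ck^{2d+2-(2d-m)/p}\log k\leq Ck^{2d+2-3/p}\log k.
$$
This is $O(k^{2d+2-2/p})$.

\medskip
{\em Level $m=2d-2$.} Fix a pair $(I,u\to v)$ to which some point is charged. Then $u$ is near $I$, so it satisfies \eqref{eq:near}. Let $S_s$ be a shell containing a charged point, so that $\|v\|/2<s\leq\|u\|$. Apply Lemma \ref{lem:linalg} to the $2d-1$ vectors $\hat u_1,\ldots,\hat u_m,\hat u$, taking for $W$ the directions of the charged points in $S_s$. By Lemma \ref{lem:repel} we may use $\epsilon=\eta+C(\|v\|/s+2s/\|u\|)^\beta$. So these directions lie within
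$$
\tau_s=C\left(\delta+(\|v\|/s)^{\beta\kappa}+(s/\|u\|)^{\beta\kappa}\right)
$$
of a line. The last two terms form bounded geometric series in $s$. Summing over the $O(\log k)$ shells in question, we get $\sum_s\tau_s\leq C(\delta\log k+1)\leq C$. By ($*$) and part 3 of Corollary \ref{cor:shell}, the number of points charged to the pair is at most
$$
\sum_sCk^{1+\theta}(1+\tau_sk^\theta)\leq Ck^{1+\theta}\log k+Ck^{1+2\theta}\leq Ck^{1+2\theta}.
$$
The total over all pairs at this level is $O(k^{2d+2\theta})=O(k^{2d+2-2/p})$.

\medskip
{\em Level $2d-1$.} By ($*$) and Lemma \ref{lem:line}, these windows account for at most $2k\cdot k^{2d-1}$ points. Adding the contributions proves the theorem.
\end{proof}

\subsection{Discussion}
The proof suggests what an extremal data set should look like. Suppose that $m$ long legs leave $j=2d-m$ dimensions free. Each of these legs contributes a factor $k$. In the free dimensions there can be $k$ scales with $k^{1+j\theta}$ points each. The product is $k^{2d+2-j/p}$, which favors small $j$. For $j=1$, however, a geodesic has no room to go around the points at a smaller scale, and Lemma \ref{lem:line} gives only $k^{2d}$. We should therefore put almost all of the data in a plane, and use $2d-2$ directions for long legs.

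\section{A Construction of Large Hubs}
\label{sec:lower}
In this section all point sets are finite subsets of $\R^d$ containing $0$. Our aim is to make $|F|$ large while keeping $R(F)\leq k$.

\subsection{Combs}
We start with a set that matches part 1 of Corollary \ref{cor:shell}. It has a densely sampled spine, teeth attached to the spine, teeth attached to those teeth, and so on. Each tooth is separated from its parent by a gap. The gaps grow quickly enough that it is always cheaper to go to $0$ than to enter a tooth that is not on the way.

\begin{lemma}
\label{lem:comb}
For each integer $N\geq1$ there are an integer $K=\Theta(N^{1/\theta})$ and a set $P\subset\R^d$ such that
$$
|P|\geq N^dK,\qquad R(P)\leq(d+1)(K+1).
$$
All distances between distinct points of $P$ lie between $1/K$ and $CN$.
\end{lemma}
\begin{proof}
Let $h_j=2^j(d+1)$. Then $h_{i+1}=h_1+\ldots+h_i+2(d+1)$, and so
\begin{equation}
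\label{eq:gaps}
h_{i+1}^p>h_1^p+\ldots+h_i^p+d+1\qquad(0\leq i\leq d).
\end{equation}
Put $A=3h_{d+1}$, $L=AN$, $q=\lceil(4L)^{1/(p-1)}\rceil$ and $K=4Lq$. Write $e_{d+1}:=e_1$. For a word $\alpha=(i_1,\ldots,i_j)\in[N]^j$ of length $0\leq j\leq d$, let
$$
b_\alpha=3Le_1+\sum_{l=1}^j\left(Ai_le_l+h_le_{l+1}\right).
$$
The set $P$ is the union of the following {\em pieces} $P_\alpha$, each of which includes the endpoints of its segment:
\begin{itemize}
\item for the empty word, the points at spacing $1/q$ on $[0,4L]e_1$;
\item for $1\leq j<d$, the points at spacing $1/q$ on $b_\alpha+[0,L]e_{j+1}$;
\item for $j=d$, the points at spacing $1/K$ on $b_\alpha+[0,1]e_1$.
\end{itemize}
Every piece has at most $K+1$ points. It can be traversed at cost at most $1$, because $4Lq^{1-p}\leq1$ and $K^{1-p}\leq1$.

The parent of a word is obtained by deleting its last letter. If $\alpha$ has length $j\geq1$, then its parent piece is parallel to $e_j$ and contains $b_\alpha-h_je_{j+1}$. The distance between the two pieces is therefore exactly $h_j$.

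We claim that two distinct pieces that are not parent and child are at least $h_{d+1}$ apart. To see this, omit the terms $h_le_{l+1}$ from each $b_\alpha$, and shrink each piece with $j=d$ to its initial point. This moves every point by at most $h_1+\ldots+h_d+1\leq h_{d+1}$. If two words differ in position $l$, the modified pieces differ by at least $A$ in coordinate $l$. If a word of length $j$ is a prefix of a word of length at least $j+2$, the modified pieces differ by at least $A$ in coordinate $j+2$. Since $A-2h_{d+1}=h_{d+1}$, the claim follows. The statements about $|P|$ and about distances are now clear.

Let $x\in P_\alpha$, where $\alpha$ has length $j$. Passing through successive parents gives
\begin{equation}
\label{eq:home}
\rho_P(x,0)\leq h_1^p+\ldots+h_j^p+d+1<h_{d+1}^p.
\end{equation}
A path from $x$ of cost at most $\rho_P(x,0)$ can therefore change pieces only between parent and child. Suppose that it reaches a piece whose word is not a prefix of $\alpha$, and let $i$ be the length of the longest common prefix. The path must cross the gaps $h_j,\ldots,h_{i+1}$ towards the spine (none if $i=j$), and also a gap $h_{i+1}$ away from it. By \eqref{eq:gaps} its cost then exceeds $h_1^p+\ldots+h_j^p+d+1$, contradicting \eqref{eq:home}. So $\bar B_P(x)$ is contained in the $j+1$ pieces indexed by the prefixes of $\alpha$.
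\end{proof}

Next we add a point that lets a path go around a planar comb.

\begin{corollary}
\label{cor:bypass}
For each $N\geq1$ there are an integer $K=\Theta(N^{1/\theta})$ and a set $F$ in the quadrant $[0,\infty)^2$ with $|F|\geq N^2K$ and $R(F)\leq3(K+1)$, such that $\ip\cdot{e_2}$ has a unique maximizer $b\neq0$ on $F$, and $R_F(b)=2$.
\end{corollary}
\begin{proof}
Take the set $P$ above with $d=2$, and let $b=2Le_2$ and $F=P\cup\{b\}$. A point $z=(z_1,z_2)\in P\setminus\{0\}$ has either $z_2=0$, or $z_1\geq3L$ and $0<z_2<2L$. In both cases
$$
\|b-z\|^2-\|b\|^2=\|z\|^2-4Lz_2>0.
$$
Hence $\bar B_F(b)=\{b,0\}$. Every leg at $b$ has length at least $2L>h_3$, so by \eqref{eq:home} the ranks at points of $P$ are unchanged.
\end{proof}

\subsection{Joining Sets at Different Scales}
When $p>1$, a geodesic that comes from far away enters a point set at an extreme point. The distant point therefore orders the set exactly as that extreme point does. The next lemma makes this precise.

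\begin{definition}
A {\em gate} of $F$ is a point $u\in F\setminus\{0\}$ with $\rho_F(u,0)=\|u\|^p$.
\end{definition}

\begin{lemma}
\label{lem:graft}
Let $Y$ and $F$ be point sets, and let $v\in Y\setminus\{0\}$. Suppose that, for every gate $u$ of $F$, the point $v$ is the unique maximizer of $\ip\cdot u$ on $Y$. Then for all sufficiently large $t$, the set $Z=Y\cup tF$ has the same gates as $Y$, and
$$
R_Z(y)=R_Y(y)\quad(y\in Y),\qquad R_Z(tx)\leq R_F(x)-1+R_Y(v)\quad(x\in F\setminus\{0\}).
$$
\end{lemma}
We say that $Z$ is obtained by {\em attaching $F$ at $v$}.
\begin{proof}
The cost of any leg between $Y$ and $Z\setminus Y$ tends to infinity with $t$. So for large $t$ we have $\rho_Z=\rho_Y$ on $Y$, and $\bar B_Z(y)=\bar B_Y(y)$ for $y\in Y$.

As $t\to\infty$, the points of $t^{-1}Y$ tend to $0$. Since $\rho$ is a minimum of finitely many continuous functions of the points,
\begin{equation}
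\label{eq:limit}
t^{-p}\rho_Z(tx,tx')\to\rho_F(x,x'),\qquad t^{-p}\rho_Z(tx,y)\to\rho_F(x,0)
\end{equation}
for $x,x'\in F$ and $y\in Y$. Fix $x\in F\setminus\{0\}$. By \eqref{eq:limit}, for large $t$ the set $\bar B_Z(tx)\setminus Y$ is contained in $t(\bar B_F(x)\setminus\{0\})$, which has $R_F(x)-1$ points.

Now consider a geodesic from $tx$ to a point $y\in Y$, and let $tu\to y'$ be its first leg ending in $Y$. Then $\rho_Z(tu,y')=\|tu-y'\|^p$. For large $t$, \eqref{eq:limit} allows this only if $u$ is a gate of $F$. For each gate $u$ and each $y'\in Y\setminus\{v\}$,
$$
\|tu-y'\|^p-\|tu-v\|^p=pt^{p-1}\|u\|^{p-2}\big(\ip u{v-y'}+o(1)\big)\to\infty,
$$
so that $tu\to v\to y'$ is eventually cheaper than $tu\to y'$. Hence for large $t$ the geodesic enters $Y$ at $v$, and
$$
\rho_Z(tx,y)=\rho_Z(tx,v)+\rho_Y(v,y)\qquad(y\in Y).
$$
It follows that $\bar B_Z(tx)\cap Y=\bar B_Y(v)$. Finally, $tx$ is not a gate of $Z$, because every geodesic from $tx$ to $0$ passes through $v\neq0$.
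\end{proof}

We can now multiply the size of a set by $K$ while adding only $3K$ to its ranks.

\begin{lemma}
\label{lem:repeat}
Let $F$ be a point set, and let $c,g$ be vectors with $\ip cg>0$. Suppose that:
\begin{enumerate}
\item $\ip cu>0$ for every gate $u$ of $F$;
\item $\ip\cdot g$ has a unique maximizer $b\neq0$ on $F$, and $R_F(b)=2$.
\end{enumerate}
Then for every integer $K\geq1$ there is a set $F'$, whose only gate is $c$, with
$$
|F'|\geq K|F|,\qquad R(F')\leq R(F)+3K.
$$
Every point of $F'$ is a non-negative multiple of a point of $F\cup\{c,g\}$.
\end{lemma}
\begin{proof}
We construct sets $Y_i$ and points $v_i\in Y_i\setminus\{0\}$ such that $R_{Y_i}(v_i)\leq2+3i$, and such that $v_i$ is the unique maximizer of $\ip\cdot u$ on $Y_i$ for every gate $u$ of $F$. Start with $Y_0=\{0,c\}$ and $v_0=c$. To obtain $Y_{i+1}$ from $Y_i$, use Lemma \ref{lem:graft} three times.
\begin{enumerate}
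\item Attach $F$ at $v_i$. Since $\ip bg>0$, we may take the scale $t$ so large that $tb$ is the unique maximizer of $\ip\cdot g$ on the new set.
\item Attach $\{0,g\}$ at $tb$. Take the scale $t'$ so large that $t'g$ is the unique maximizer of $\ip\cdot c$.
\item Attach $\{0,c\}$ at $t'g$. Take the scale $t''$ so large that $v_{i+1}:=t''c$ is the unique maximizer of $\ip\cdot u$ for every gate $u$ of $F$.
\end{enumerate}
The ranks at $tb$, $t'g$ and $t''c$ are at most $3+3i$, $4+3i$ and $5+3i$. The ranks on the new copy of $F$ are at most $R(F)+1+3i$. Earlier ranks and the set of gates do not change. Each round adds $|F|+1$ points, and $R(F)\geq2$, so we may take $F'=Y_K$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}
\label{thm:lower}
Let $1<p<\infty$. For all sufficiently large $k$ there is a set $\X\subset\M$ of $\Omega(k^{2d+2-2/p})$ points, one of which is among the $k$ $p$-wspm nearest neighbors of all the others, however ties are broken.
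\end{theorem}
\begin{proof}
We first work in $\R^d$. Take $F$ and $K$ from Corollary \ref{cor:bypass}, and place $F$ in the plane spanned by $e_1$ and $e_2$. Lemma \ref{lem:repeat} applies to $F$ with $c=c_0:=e_1+e_2$ and $g=e_2$. Call the resulting set $F_0$.

Let $g_1,\ldots,g_{2d-2}$ be the vectors
$$
e_3,\ -e_3,\ \ldots,\ e_d,\ -e_d,\ -e_1,\ -e_2
$$
in this order, and let $\mathcal C_i$ be the convex cone generated by $e_1,e_2,g_1,\ldots,g_i$. Then
\begin{equation}
\label{eq:obtuse}
\ip{g_i}z\leq0\qquad\text{for all }z\in\mathcal C_{i-1}.
\end{equation}
Define $c_i=\hat c_{i-1}+g_i\in\mathcal C_i$. We never have $\hat c_{i-1}=-g_i$. Indeed, the first two coordinates of $c_0,\ldots,c_{2d-4}$ are positive, and the first coordinate of $c_{2d-3}$ is negative. Hence $c_i\neq0$, and
\begin{equation}
\label{eq:acute}
\ip{c_i}{g_i}=\ip{c_i}{\hat c_{i-1}}=1+\ip{\hat c_{i-1}}{g_i}>0.
\end{equation}

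Suppose that $F_{i-1}\subset\mathcal C_{i-1}$ has been constructed, with $c_{i-1}$ as its only gate. Add the point $b=tg_i$, with $t$ so large that path distances and ranks on $F_{i-1}$ are unchanged. By \eqref{eq:obtuse}, $b$ is the unique maximizer of $\ip\cdot{g_i}$, and $\|b-z\|>\|b\|$ for all $z\in F_{i-1}\setminus\{0\}$. So the rank at $b$ is $2$, and the gates of the enlarged set are $c_{i-1}$ and $b$. By \eqref{eq:acute}, Lemma \ref{lem:repeat} applies with $c=c_i$ and $g=g_i$. It gives a set $F_i\subset\mathcal C_i$ whose only gate is $c_i$.

The final set $Y=F_{2d-2}$ results from $2d-1$ applications of Lemma \ref{lem:repeat}, so
$$
|Y|\geq K^{2d-1}\cdot N^2K=\Omega(K^{2d+2\theta}),\qquad R(Y)\leq3(K+1)+3K(2d-1)=6dK+3.
$$
Choose the largest $N$ for which $6dK+3\leq k$. Then $K=\Theta(k)$, and $Y$ has the required size.

It remains to move $Y$ onto $\M$. The bound $R(Y)\leq k$ follows from finitely many strict inequalities $\rho_Y(x,z)>\rho_Y(x,0)$. These survive similarities and sufficiently small perturbations of the points in $\R^D$, with the image of $0$ as the new origin. Let $o$ be an interior point of a $d$-dimensional $\M_a$, and let $Q$ be a linear isometry from $\R^d$ onto the tangent space at $o$. For fixed $Y$ and $\varepsilon\to0$, the points of $o+\varepsilon QY$ lie within $o(\varepsilon)$ of $\M_a$. For small $\varepsilon$ we replace each of them by a closest point of $\M_a$.
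\end{proof}

\begin{remark}
Only the comb introduces constants that depend on $p$. If we start instead from $F=\{0,e_1,2e_1,\ldots,Ke_1,e_2\}$, the same proof gives an in-degree of order $k^{2d}$, with a constant depending only on $d$. So even for a fixed large $k$, the worst-case in-degree is discontinuous at $p=1$.
\end{remark}

\section{Consequences}
\label{sec:cons}

\subsection{Data of Bounded Spread}
The {\em spread} $\Phi$ of $\X$ is the ratio of its largest to its smallest nonzero Euclidean distance.

\begin{theorem}
\label{thm:spread}
Let $1<p<\infty$. If $\X\subset\M$ has spread $\Phi$, then every in-degree is at most $Ck^{d+1-d/p}\log(2\Phi)$. For all sufficiently large $k$ there is a set $\X\subset\M$ with $\Phi\leq k^2$ and with an in-degree that is $\Omega(k^{d+1-d/p})$.
\end{theorem}
\begin{proof}
The set $H$ meets $O(\log(2\Phi))$ shells, and $1+d\theta=d+1-d/p$. So part 1 of Corollary \ref{cor:shell} gives the upper bound. For the lower bound, use Lemma \ref{lem:comb} with the largest $N$ for which $(d+1)(K+1)\leq k$. The comb has $\Omega(k^{1+d\theta})$ points and spread $O(k^{1+\theta})$. Move it onto $\M$ as in the proof of Theorem \ref{thm:lower}, with a perturbation so small that the spread at most doubles.
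\end{proof}

In particular, any set as in Theorem \ref{thm:lower} has spread exponential in a power of $k$. Stone's linear bound fails long before that.

\subsection{Inserting or Deleting a Point}
It is suggested in \cite{Mckenzie2019} that $p$-wspm neighbors could be computed as data arrive one point at a time. A new point can create shortcuts, and so it may change many distances between old points. By the {\em list} of $x$ we mean its $k$ nearest neighbors together with their distances from $x$.

\begin{corollary}
\label{cor:online}
For data on $\M$ and $1<p<\infty$, the largest number of lists that must be changed when one point is inserted or deleted is $\Theta(k^{2d+2-2/p})$.
\end{corollary}
\begin{proof}
Let the two data sets be $\X$ and $\X'=\X\setminus\{0\}$, and let $x\in\X'\setminus H$. A geodesic from $x$ to a point of $B(x)$ avoids $0$, so these points have the same distance from $x$ in both sets. Every other $z\in\X'$ has $\rho_{\X'}(x,z)\geq\rho_\X(x,z)\geq\rho_\X(x,0)$. Since $|B(x)|>k$, a list for $x$ is valid in $\X$ exactly when it is valid in $\X'$. The upper bound follows from Theorem \ref{thm:upper}. In the set of Theorem \ref{thm:lower}, deleting the hub changes every list.
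\end{proof}

\subsection{Random Samples}
\label{sec:random}
Suppose now that the data on each $\M_a$ are $n_a$ independent samples from a continuous positive density $\mu_a$, as in \cite{Mckenzie2019}.

\begin{corollary}
\label{cor:random}
Fix $1<p<\infty$ and a sufficiently large $k$, and let $n_a\to\infty$ for some $d$-dimensional $\M_a$. With probability tending to one, the largest in-degree lies between $C^{-1}k^{2d+2-2/p}$ and $Ck^{2d+2-2/p}$.
\end{corollary}
\begin{proof}
The upper bound always holds. For the lower bound we show that the sample contains an isolated approximate copy of the set $Y$ from the proof of Theorem \ref{thm:lower}. In this proof, implied constants may also depend on $Y$ and $\mu_a$.

Rescale $Y$ into the unit ball, and let $M=|Y|$. Choose $\xi\in(0,1)$ so that the balls of radius $\xi$ about its points are disjoint, and so that moving the points by at most $\xi$ in $\R^D$ keeps all ranks at most $k$. Write $n=n_a$ and $\varepsilon=n^{-1/d}$. Choose $\Theta(n)$ disjoint balls $U_i$ of radius $10\varepsilon$, with centers $o_i$ in a fixed compact subset of the interior of $\M_a$. For large $n$ they miss the other manifolds. Let $Q_i$ be a linear isometry onto the tangent space at $o_i$. For $y\in Y$, let $V_{i,y}$ be the ball of radius $\xi\varepsilon$ about $o_i+\varepsilon Q_iy$. All the balls $U_i$ and $V_{i,y}$ have probability $\Theta(1/n)$.

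Let $E_i$ be the event that $U_i$ contains exactly $M$ sample points, one in each $V_{i,y}$. With $w_i=\prod_y\mu_a(V_{i,y})$ we have, for $i\neq j$,
\begin{align*}
\mathbb P[E_i]&=\frac{n!}{(n-M)!}\,w_i\,(1-\mu_a(U_i))^{n-M},\\
\mathbb P[E_i\cap E_j]&=\frac{n!}{(n-2M)!}\,w_iw_j\,(1-\mu_a(U_i)-\mu_a(U_j))^{n-2M}.
\end{align*}
Thus $\mathbb P[E_i]=\Omega(1)$ and $\mathbb P[E_i\cap E_j]=(1+o(1))\mathbb P[E_i]\mathbb P[E_j]$, uniformly in $i$ and $j$. By Chebyshev's inequality, some $E_i$ occurs with probability tending to one. On $E_i$, the $M$ points in $U_i$ are within $4\varepsilon$ of each other and at least $8\varepsilon$ from all other data. The other data therefore do not affect their ranks, and one of the $M$ points has in-degree at least $M-1$.
\end{proof}

The sample size that this argument needs is enormous. We make no claim that hubs of this order occur in data sets of practical size.

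\section{Conclusions and Future Directions}
The $p$-wspm $k$-NN graph satisfies a polynomial form of Stone's lemma. For $1<p<\infty$ the sharp exponent is $2d+2-2/p$, where $d\geq2$ is the intrinsic dimension, and it drops to $d+1-d/p$ for data of polynomial spread. We have not determined the worst case for intermediate spreads, nor whether the logarithm in Theorem \ref{thm:spread} is needed when the spread is polynomial. It would also be of interest to find the largest in-degree of a random sample when $k$ grows with the sample size, and to learn whether these graphs have small separators, as Euclidean $k$-NN graphs do \cite{Miller1997}.

\end{document}
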